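# Logarithmic regret over randomly switching graphs with vanishing connectivity

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how fast the links of a network may fade before logarithmic regret is lost. Each edge of a connected graph with $N$ agents is available in round $t$, independently, with probability $qt^{-\alpha}$, where $0\le\alpha<1$. The strongly convex local costs are arbitrary but fixed in advance, the link statistics are known, messages are unrestricted, and regret is taken in expectation. For an agent of eccentricity $D$, we find the critical exponent $\alpha^\star$. It is $1/(2D)$ for Lipschitz costs. For smooth costs and unconstrained decisions, it is $1/D$ if $D\ge2$ and $(N-1)/(2N-3)$ if $D=1$. Below $\alpha^\star$, the minimax regret is logarithmic, and the coefficient of $\log T$ is bounded independently of $q$ and $\alpha$. Above it, the regret is of order $T^{(\alpha-\alpha^\star)/(1-\alpha^\star)}$, up to a factor $\log^4T$ in the Lipschitz case. For smooth costs and a smaller range of $\alpha$ that includes zero, a gradient dynamics exchanging two vectors also has a coefficient independent of the link probabilities.**

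## I. Introduction

An agent that optimizes a stream of costs spread across a network must act on outdated information. Regret bounds in distributed online optimization charge for this by multiplying the centralized rate by a measure of the time that information needs to spread. This suggests that unreliable links inflate the regret forever, and that logarithmic regret is out of reach once the waiting times grow without bound. We show that both conclusions fail when links switch at random and the costs do not react to them. Rare fast deliveries can make up for typical slow ones, and we determine how rare they may be.

*Literature review:* Logarithmic agent regret for strongly convex costs was obtained in [3] for fixed graphs. Our starting point is the work of Mateos-Núñez and Cortés [1], which obtains it with a second-order dynamics over switching graphs that are connected in every round, and proposes weaker connectivity as a next step. Their sequel [2] treats graphs that are jointly connected over windows of bounded length, with a coefficient of $\log T$ that grows with the window. The work [6] allows random links with constant probability, with a coefficient that deteriorates as that probability decreases. For fixed graphs, the worst-case dependence on the spectral gap is known up to logarithms [4], also under compression [5]. Bounds for delayed feedback scale with the number of outstanding observations [8], and [7] proves regret $\Omega(T/C)$ under $C$ communication rounds using costs tailored to the communication times. Leading terms that do not depend on the network are known in stochastic optimization [9], [10], under statistical assumptions on the costs. We are not aware of an earlier logarithmic bound for arbitrary cost sequences when the waiting times between contacts grow polynomially.

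Several of our tools are borrowed. Lazy online algorithms [11], [12] exploit the fact that only the marginal law of each decision matters when the costs are fixed in advance. Dividing increments by their probability of being observed is the debiasing device of [13], extended to several indices in [14]. The stability of strongly log-concave Gibbs measures is used in [15], minimax duality for regret in [16], interleaved copies of an algorithm in [17], and finite-time averaging on trees in [18].

*Statement of contributions:* We consider strongly convex costs fixed in advance and independent links available with known probability $qt^{-\alpha}$. For every connected graph, every agent and every $\alpha\in[0,1)$, we determine the growth in $T$ of the minimax expected regret under unrestricted messages. The result is exact up to constants for smooth costs and up to logarithms for Lipschitz costs. For Lipschitz costs, the agent reproduces the law of a decision based on data that it usually lacks. For smooth costs, we prove that a long sum of gradients can be large only if its terms are predictable from the data that arrive. We also give a two-vector dynamics for smooth costs, valid in a smaller range of $\alpha$. Unlike [1], we do not allow adaptive costs, and we show that costs reacting to past link states force regret $\Omega(T^\alpha)$.

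*Organization:* Section II collects the tools and Section III describes the model. Section IV states the main results. Sections V and VI prove the upper and lower bounds, and Section VII concludes. Two probability estimates are proved in the appendix.

## II. Preliminaries

*Convex functions:* We write $\|\cdot\|$ for the Euclidean norm and $e_1$ for the first coordinate vector. A function $f$ is $p$-strongly convex on a convex set if $f-\frac p2\|\cdot\|^2$ is convex there. It is $\beta$-smooth if its gradient is $\beta$-Lipschitz. If both properties hold on $\mathbb R^d$ and $0<\eta\le1/\beta$, then $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta p)$-Lipschitz.

*Graph theory:* Graphs are undirected. The eccentricity of a vertex is its largest distance to another vertex, and the radius of a connected graph is the smallest eccentricity. The Laplacian of a graph with $N$ vertices and unit weights has its eigenvalues in $[0,N]$.

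*Inequalities:* We use the following standard facts.

- **(F1)** [19] Let $\mu$ have density proportional to $e^{-V}$ on a ball, with $V$ $\kappa$-strongly convex. If $\theta$ is $L$-Lipschitz on the ball, then $\mathbb E_\mu e^{s(\theta-\mathbb E_\mu\theta)}\le e^{s^2L^2/(2\kappa)}$ for all $s\in\mathbb R$. In particular, $\operatorname{Var}_\mu\theta\le L^2/\kappa$.
- **(F2)** [20] Increasing events $A_1,\dots,A_n$ of independent Bernoulli variables satisfy $\mathbb P(\cap_iA_i)\ge\prod_i\mathbb P(A_i)$.
- **(F3)** [21] Hardy's inequality states that $\sum_{h\ge1}\big(\frac1h\sum_{k=1}^hy_k\big)^2\le4\sum_ky_k^2$.
- **(F4)** [22] If $J(k,\Sigma)$ is continuous, convex in $k\in\mathbb R^n$, and linear in $\Sigma$ on a compact convex set, then $\inf_k\max_\Sigma J=\max_\Sigma\inf_kJ$.

## III. Problem statement

Let $\mathcal G$ be a connected graph on $N\ge2$ agents. In round $t$, each edge is *active* with probability
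$$q_t:=qt^{-\alpha},\qquad q\in(0,1],\quad\alpha\in[0,1),$$
independently across edges and rounds. The active edges form a graph $\mathcal G_t$ with adjacency entries $\mathsf a_{ik,t}\in\{0,1\}$ and Laplacian $\mathsf L_t$.

In round $t$, agent $i$ chooses $x_t^i\in\mathbb R^d$, learns its cost $f_t^i$, and then exchanges messages with its neighbors in $\mathcal G_t$. Let $f_t:=\sum_if_t^i$ and $F_t:=f_t/N$. As in [1], the regret of agent $j$ is
$$\mathcal R_T^j(u):=\sum_{t=1}^T\big(f_t(x_t^j)-f_t(u)\big).$$

Let $X$ be the closed ball of radius $r>0$ centered at the origin, and let $p>0$. We consider two classes of local costs.

- The *Lipschitz class*, modeled on [1], consists of the convex functions on $\mathbb R^d$ that have subgradients bounded by $H$ and are $p$-strongly convex on $X$. Here $H>pr$.
- The *smooth class* consists of the $p$-strongly convex, $\beta$-smooth functions on $\mathbb R^d$ with $\|\nabla f(0)\|\le pr$. Here $\beta\ge p$, and we set $H:=(p+\beta)r$.

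In both classes the costs are $H$-Lipschitz on $X$. In the smooth class, $X$ always contains the best decision in hindsight over $\mathbb R^d$.

The costs are fixed before the links and the agents' random choices are drawn. Algorithms may randomize, may send arbitrary messages, and know $\mathcal G$, $q$, $\alpha$, $T$ and the class. The minimax regret of agent $j$ is
$$V_T^j:=\inf_{\text{algorithms}}\ \sup_{\text{costs},\ u\in X}\ \mathbb E\,\mathcal R_T^j(u).$$

Throughout, $j$ is fixed and $D$ is its eccentricity. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on $\mathcal G$, $q$, $\alpha$, $d$ and the class, but not on $T$, the round, the costs or $u$.

## IV. Critical exponents and a two-vector dynamics

Define
$$\alpha^\star:=\begin{cases}\dfrac1{2D}&\text{for the Lipschitz class},\\[2mm]\dfrac1D&\text{for the smooth class, if }D\ge2,\\[2mm]\dfrac{N-1}{2N-3}&\text{for the smooth class, if }D=1,\end{cases}\tag{1}$$
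and, for $\alpha\ge\alpha^\star$, let $\nu:=(\alpha-\alpha^\star)/(1-\alpha^\star)$.

**Theorem IV.1. (Minimax regret under vanishing connectivity):** In the model of Section III, the following holds for $T\ge2$.

(i) If $\alpha<\alpha^\star$, then in both classes
$$c\log T\le V_T^j\le\frac{32NDH^2}{p}\log T+C.$$

(ii) In the Lipschitz class, if $\alpha\ge\alpha^\star$, then
$$c\,(T^\nu+\log T)\le V_T^j\le C\,T^\nu\log^4T.$$

(iii) In the smooth class, $V_T^j=\Theta(\log T)$ if $\alpha=\alpha^\star$, and $V_T^j=\Theta(T^\nu)$ if $\alpha>\alpha^\star$.

In each class, one algorithm attains the upper bounds for all agents simultaneously.

The coefficient in (i) has the order given by gradient descent with delay $D$, which is the delay when no link ever fails. The link probabilities affect only the additive constant. As an example, take a ring of ten agents with $\alpha=0.15$. The regret is logarithmic for smooth costs and of order $T^{1/18}$, up to logarithms, for Lipschitz costs, although contacts near the horizon are typically of order $T^{0.15}$ rounds apart.

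The algorithms behind Theorem IV.1 forward entire cost functions, and we make no claim about their computational efficiency. For smooth costs, independence from the link probabilities can also be achieved with two vectors per message, the message size of [1].

Let $R$ be the radius of $\mathcal G$. Take a rooted spanning tree of depth $R$, and let $N_i$ be the size of the subtree rooted at $i$. Divide time into periods of $2R$ rounds and define weights $\omega_{ik,t}$ as follows.

- In round $l\le R$ of a period, $\omega_{ik,t}=N_k/N_i$ if $i$ has depth $R-l$ and $k$ is a child of $i$.
- In round $l>R$ of a period, $\omega_{ik,t}=1$ if $i$ has depth $l-R$ and $k$ is its parent.

All other weights vanish. Starting from $z_1^i=w_1^i=0$, and with $\eta_t=1/(pt+\beta)$, agent $i$ runs
$$\begin{aligned}y_t^i&=z_t^i-\eta_t\nabla f_t^i(z_t^i),\\ z_{t+1}^i&=y_t^i+\frac1N\sum_k\mathsf a_{ik,t}(y_t^k-y_t^i),\\ w_{t+1}^i&=w_t^i+\frac1{q_t}\sum_k\mathsf a_{ik,t}\,\omega_{ik,t}(w_t^k-w_t^i).\end{aligned}\tag{2}$$
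At the start of each period, it adopts $w^i$ as its decision for that period and then resets $w^i$ to $z^i$. Only $y^i$ and $w^i$ are transmitted. The gain $1/q_t$ makes each decision an unbiased estimate of a recent network average, and the reset keeps the variance from accumulating.

**Theorem IV.2. (Logarithmic agent regret under (2)):** In the model of Section III, for the smooth class and $\alpha<1/(2R+2)$, the dynamics (2) satisfies
$$\mathbb E\,\mathcal R_T^j(u)\le\frac{4NRH^2}{p}\log T+C$$
for all agents $j$, all $T\ge1$ and all $u\in\mathbb R^d$.

## V. Regret analysis

The upper bounds are obtained in four steps.

- Section V-A bounds the probability that a cost arrives within a given time.
- Section V-B treats Lipschitz costs by reproducing the law of a delayed Gibbs algorithm.
- Section V-C treats smooth costs through an inequality on predictability.
- Section V-D analyzes the dynamics (2).

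In Sections V-B and V-C, every agent forwards all the costs it knows. The messages therefore do not depend on $j$, and all agents can apply their decision rules at once.

### A. Bounds on delivery probabilities

For $s<t$, let $A^i_{s,t}$ be the event that the edges of some path from $i$ to $j$ are active in strictly increasing rounds within $[s,t-1]$. For $i=j$ it is the sure event. Thus $A^i_{s,t}$ says that $f_1^i,\dots,f_s^i$ can reach $j$ before it chooses $x_t^j$. These events are increasing in the link states. Let $A_{s,t}:=\cap_iA^i_{s,t}$ and
$$\ell_t:=D\lceil4\log(2t)/q_t\rceil.$$

**Lemma V.1. (Delivery probabilities):** Let $h=t-s$.

(i) If $h\ge D$, then $\mathbb P(A^i_{s,t})\ge c\min\{1,hq_t\}^D$ for all $i$, and $\mathbb P(A_{s,t})\ge c\min\{1,hq_t\}^{N-1}$.

(ii) If $h\ge\ell_t$, then $\mathbb P(A_{s,t})\ge1-Nt^{-4}$.

(iii) $\mathbb P(A_{s,t})\le C(hq_s)^{N-1}$. If $i$ is at distance $D$ from $j$, then $\mathbb P(A^i_{s,t})\le C(hq_s)^D$.

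The proof is in the Appendix.

### B. Bound on agent regret for Lipschitz costs

Fix an integer $m\ge D$ and let $\tau:=mH^2/(pd)$. Let $\mu_b$ be the probability density on $X$ proportional to $\exp(-\tau^{-1}\sum_{s\le b}F_s)$, which is uniform for $b\le0$. We first bound the regret of an agent that could sample from $\mu_{t-m}$.

**Lemma V.2. (Regret of delayed Gibbs sampling):** For every $u\in X$,
$$\sum_{t=1}^T\big(\mathbb E_{\mu_{t-m}}F_t-F_t(u)\big)\le\frac{mH^2}p\,(2\log T+5).$$

*Proof.* Let $Z_b$ be the normalizing constant of $\mu_b$. Since $Z_{t-1}/Z_t=\mathbb E_{\mu_t}e^{F_t/\tau}$, Jensen's inequality gives $\sum_t\mathbb E_{\mu_t}F_t\le\tau\log(Z_0/Z_T)$. Restricting the integral defining $Z_T$ to $u+(X-u)/T$ yields
$$\sum_{t=1}^T\big(\mathbb E_{\mu_t}F_t-F_t(u)\big)\le\tau d\log T+2Hr.$$

For $t>m$, interpolate linearly between the exponents of $\mu_{t-m}$ and $\mu_t$. Along this path, the mean of $F_t$ has derivative $-\tau^{-1}\operatorname{Cov}(F_t,\sum_{t-m<s\le t}F_s)$. By (F1) with $\kappa=p(t-m)/\tau$,
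$$\mathbb E_{\mu_{t-m}}F_t-\mathbb E_{\mu_t}F_t\le\frac{mH^2}{p(t-m)}.$$
For $t\le m$, this difference is at most $2Hr$. Summing and using $r\le H/p$ proves the claim. □

Agent $j$ usually lacks the costs that define $\mu_{t-m}$. It can nevertheless match this law on average, by overcorrecting when they do arrive.

**Proposition V.3. (Sampling with missing costs):** Let $\ell:=\max\{m,\ell_t\}$ and
$$\Gamma_t:=\max_i\sum_{t-\ell<s\le t-m}\frac1{\mathbb P(A^i_{s,t})},\qquad\sigma^2:=\frac{2d}{N^2mt},\qquad\epsilon:=4\sigma\sqrt{\log2t}.$$
If
$$t\ge2\ell\quad\text{and}\quad40N^2\epsilon\,\Gamma_t\le1,\tag{3}$$
then agent $j$ can choose $x_t^j\in X$ whose law is within total variation distance $5Nt^{-3}$ of $\mu_{t-m}$.

*Proof.* Let $b_0:=t-\ell$ and $\rho_0:=\mu_{b_0}$. For $b_0<s\le t-m$, define
$$\theta_{i,s}:=\frac{f_s^i-\mathbb E_{\rho_0}f_s^i}{N\tau},$$
and let $\tilde\theta_{i,s}$ be its truncation to $[-\epsilon,\epsilon]$. There are $n:=N(\ell-m)$ such functions. Since $\Gamma_t\ge\ell-m$, condition (3) gives $n\epsilon\le1/80$. For $\zeta\in[0,1]^n$, let $\rho(\zeta)$ be the probability density proportional to $\rho_0\exp(-\sum\zeta_{i,s}\tilde\theta_{i,s})$. Then $\rho(\zeta)\le e^{1/40}\rho_0$.

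*Mixed derivatives.* Perturb $k\le N$ coordinates of $\zeta$ by complex numbers of modulus at most $1/(8N\epsilon)$. The exponent changes by at most $1/8$ in modulus. The modulus of $\rho(\zeta)$ therefore grows by at most the factor $e^{1/8}/(2-e^{1/8})$ and remains below $2\rho_0$. Cauchy's estimate bounds the mixed derivative in these $k$ distinct coordinates by
$$2(8N\epsilon)^k\rho_0.\tag{4}$$

*The sampling rule.* For $b\in\{b_0,\dots,t-m\}^N$, let $\rho_b$ be $\rho(\zeta)$ with $\zeta_{i,s}=\mathbf 1[s\le b_i]$. Put $I(b):=\{i:b_i>b_0\}$ and
$$\Delta_b:=\sum_{J\subseteq I(b)}(-1)^{|J|}\rho_{b-\mathbf 1_J},\qquad A_b:=\bigcap_{i\in I(b)}A^i_{b_i,t},\qquad\hat\rho:=\sum_b\frac{\mathbf 1_{A_b}}{\mathbb P(A_b)}\,\Delta_b.$$
The term with $I(b)=\emptyset$ is $\rho_0$. All other terms integrate to zero, so $\int\hat\rho=1$.

Each $\Delta_b$ is the integral of a mixed derivative over a unit cube, and so obeys (4) with $k=|I(b)|$. By (F2) and (3),
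$$|\hat\rho-\rho_0|\le2\rho_0\big((1+8N\epsilon\Gamma_t)^N-1\big)\le2(e^{1/5}-1)\rho_0\le\rho_0.$$
Thus $\hat\rho$ is a probability density for every realization of the links. Telescoping in each coordinate gives
$$\mathbb E\hat\rho=\sum_b\Delta_b=\rho(1,\dots,1)=:\tilde\rho.$$

On $A_{b_0,t}$, agent $j$ knows $\rho_0$ and every cost that appears in a nonzero term of $\hat\rho$. It samples from $\hat\rho$ on this event and plays $0$ otherwise. By Lemma V.1(ii), the law of its decision is within $Nt^{-4}$ of $\tilde\rho$.

*Removing the truncation.* Let $B\subseteq X$ be the set where some $|\theta_{i,s}|$ exceeds $\epsilon$. Since $b_0\ge t/2$, (F1) shows that each $\theta_{i,s}$ is sub-Gaussian under $\rho_0$ with variance parameter $\sigma^2$. Hence $\rho_0(B)\le2n(2t)^{-8}\le Nt^{-7}$, and $\tilde\rho(B)\le2Nt^{-7}$.

Write $\theta:=\sum\theta_{i,s}$, so that $\mu_{t-m}=\rho_0e^{-\theta}/\mathbb E_{\rho_0}e^{-\theta}$. The denominator is at least one by Jensen's inequality. By the Cauchy–Schwarz inequality and (F1),
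$$\mu_{t-m}(B)\le\big(\rho_0(B)\,\mathbb E_{\rho_0}e^{-2\theta}\big)^{1/2}\le e^{n^2\sigma^2}\sqrt{Nt^{-7}}\le2Nt^{-3}.$$
The laws $\tilde\rho$ and $\mu_{t-m}$ coincide when conditioned on $X\setminus B$, so their distance is at most $\tilde\rho(B)+\mu_{t-m}(B)$. Adding the three errors completes the proof. □

*Proof of the upper bounds in Theorem IV.1 for the Lipschitz class.* Agent $j$ follows Proposition V.3 when (3) holds and plays $0$ otherwise. Each $F_t$ varies by at most $2Hr$ on $X$, so the total variation errors add a constant to the regret. Lemma V.1(i) gives
$$\Gamma_t\le C\big(\ell_t+m(mq_t)^{-D}\log2t\big),$$
and therefore
$$\epsilon\,\Gamma_t\le C\log^{3/2}(2t)\big(t^{\alpha-1/2}m^{-1/2}+t^{\alpha D-1/2}m^{1/2-D}\big).\tag{5}$$

If $\alpha<1/(2D)$, take $m=D$. Then (5) tends to zero and $\ell_t=o(t)$, so (3) fails in only a bounded number of rounds. Lemma V.2 bounds the regret by $(2NDH^2/p)\log T+C$.

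If $\alpha\ge1/(2D)$, then $\nu=(2\alpha D-1)/(2D-1)\ge\max\{0,2\alpha-1\}$. Take $m=\lceil C_1T^\nu\log^3(2T)\rceil$ with $C_1$ large. For $t\le T$, both terms in parentheses in (5) are at most $(C_1\log^32T)^{-1/2}$. Hence (3) fails in at most $2m+C$ rounds, and Lemma V.2 gives regret $O(m\log T)=O(T^\nu\log^4T)$. □

### C. Bound on agent regret for smooth costs

Here agent $j$ keeps a reference point fixed during an epoch. This costs an amount proportional to the squared norm of the accumulated gradient. The agent recovers that amount by deviating from the reference point according to the gradients it has received.

Let $I$ be an interval of $n$ rounds, and let $\{g_t^i\}_{t\in I,\,1\le i\le N}$ be deterministic vectors in a Euclidean space. Let $K_t$ be the random set of pairs $(i,s)$ with $s\in I$ and $s<t$ for which $A^i_{s,t}$ occurs. Let $P_t$ be the orthogonal projection onto $\operatorname{span}\{g_s^i:(i,s)\in K_t\}$. Define
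$$g_t:=\frac1N\sum_ig_t^i,\quad S:=\sum_{t\in I}g_t,\quad G:=\frac1N\sum_{i,t}\|g_t^i\|^2,\quad\Lambda:=\sum_{t\in I}\mathbb E\|P_tg_t\|^2.$$
The quantity $\Lambda$ measures how much of the gradients can be predicted linearly from the data received.

**Proposition V.4. (Large sums are predictable):** Let $D\le m\le L$ be integers. For $h\ge D$, let $\pi_1(h)$ and $\pi_N(h)$ be positive lower bounds on $\min_i\mathbb P(A^i_{s,s+h})$ and $\mathbb P(A_{s,s+h})$, respectively, valid whenever $s,s+h\in I$. Set
$$M:=\max_{m\le h\le L}\frac{h^2}{\pi_1(h)},\qquad\Gamma:=\sum_{L<h\le n}\frac1{\pi_N(h)}.$$
Then
$$\|S\|^2\le8mG+16\sqrt{M\Lambda G}+2\Gamma\Lambda.\tag{6}$$

*Proof.* Split $I$ into consecutive blocks of $L$ rounds, the last possibly shorter. Let $v_k$ be the sum of $g_t$ over block $k$.

*Across blocks.* Let $\mathcal H_b:=\operatorname{span}\{g_s^i:s\le b,\ 1\le i\le N\}$, and let $Q_b$ project onto the orthogonal complement of $\mathcal H_{b-1}$ in $\mathcal H_b$. The ranges of the $Q_b$ are mutually orthogonal. On $A_{b,t}$, the range of $Q_b$ lies in that of $P_t$. Hence
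$$\Lambda\ge\sum_{t-b>L}\pi_N(t-b)\|Q_bg_t\|^2.$$

Let $\hat v_k$ be the projection of $v_k$ onto the span of all vectors in blocks $1,\dots,k-2$. Then $\sum_k\hat v_k$ is the sum of $Q_bg_t$ over the pairs in which $t$ lies at least two blocks after $b$. These pairs satisfy $t-b>L$. Orthogonality in $b$ and the Cauchy–Schwarz inequality in $t$ give $\|\sum_k\hat v_k\|^2\le\Gamma\Lambda$.

The vectors $v_k-\hat v_k$ with indices of equal parity are mutually orthogonal, so $\|\sum_k(v_k-\hat v_k)\|^2\le2\sum_k\|v_k\|^2$. Consequently,
$$\|S\|^2\le4\sum_k\|v_k\|^2+2\Gamma\Lambda.\tag{7}$$

*Within blocks.* In the rest of the proof, the indices $b,s,t$ of each term lie in a common block. Separating the pairs with $|t-s|<m$ and using $\sum_t\|g_t\|^2\le G$, we get
$$\sum_k\|v_k\|^2\le2mG+\frac2N\sum_iY_i,\qquad Y_i:=\sum_{s\le t-m}\langle g_t,g_s^i\rangle.$$
Let $Q_b^i$ project onto the span of the component of $g_b^i$ orthogonal to the earlier vectors of agent $i$ in the same block. Then
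$$Y_i=\sum_{t-b\ge m}\Big\langle Q_b^ig_t,\ \sum_{s=b}^{t-m}Q_b^ig_s^i\Big\rangle.$$
The argument used for $Q_b$ also gives $\Lambda\ge\sum_{t-b\ge m}\pi_1(t-b)\|Q_b^ig_t\|^2$. The Cauchy–Schwarz inequality and (F3) now yield
$$Y_i^2\le\Lambda M\sum_{t>b}\Big(\frac1{t-b}\sum_{s=b}^{t-1}\|Q_b^ig_s^i\|\Big)^2\le4\Lambda M\sum_{b\le s}\|Q_b^ig_s^i\|^2=4\Lambda M\sum_s\|g_s^i\|^2.$$
Averaging over $i$, we obtain $\sum_k\|v_k\|^2\le2mG+4\sqrt{M\Lambda G}$. Substituting into (7) proves (6). □

The vector $P_tg_t$ depends on the unknown $g_t$, so it does not define a decision rule. Duality provides one.

**Lemma V.5. (From predictability to feedback):** In the setting of Proposition V.4, let $\gamma>0$ satisfy $8\beta\gamma\Gamma\le1$, and set $\lambda:=8\gamma m+256\beta\gamma^2M$. There are scalars $k_{t,K,i,s}$, independent of the vectors $g_t^i$, such that $\varepsilon_t:=\sum_{(i,s)\in K_t}k_{t,K_t,i,s}\,g_s^i$ satisfies
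$$\gamma\|S\|^2+\sum_{t\in I}\mathbb E\Big[\langle g_t,\varepsilon_t\rangle+\frac\beta2\|\varepsilon_t\|^2\Big]\le2\lambda G\tag{8}$$
for every choice of those vectors.

*Proof.* The left side of (8) is a function $J(k,\Sigma)$ of the finitely many coefficients and of the Gram matrix $\Sigma$ of the vectors. It is linear in $\Sigma$ and convex in $k$. By homogeneity, it suffices to consider the compact convex set of Gram matrices with $G=1$.

For a fixed $\Sigma$, choose the coefficients so that $\varepsilon_t=-P_tg_t/\beta$. Then $J=\gamma\|S\|^2-\Lambda/(2\beta)$. We have
$$2\gamma\Gamma\Lambda\le\frac\Lambda{4\beta},\qquad16\gamma\sqrt{M\Lambda}\le\frac\Lambda{4\beta}+256\beta\gamma^2M,$$
so (6) gives $J\le\lambda$. By (F4), $\inf_k\max_\Sigma J\le\lambda<2\lambda$. □

*Proof of the upper bounds in Theorem IV.1 for the smooth class.* Take a large constant $t_1$ such that $\ell_{2t}\le t$ for all $t\ge t_1$. Agent $j$ plays $0$ before round $t_1$. Epoch $I_k$ starts at $t_k$ and has $n_k:=\ell_{2t_k}$ rounds, so $t_{k+1}\le2t_k$.

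We may assume that $T$ ends an epoch. Indeed, completing the last epoch with the admissible costs $\frac p2\|x-u\|^2$ cannot decrease the regret and at most doubles the horizon.

*Reference points.* Let $c_1=c_2=0$ and $\Theta_{-1}=\Theta_0=pt_1$. Define
$$S_k:=\sum_{t\in I_k}\nabla F_t(c_k),\qquad\Theta_k:=\Theta_{k-2}+pn_k,\qquad c_{k+2}:=\operatorname{proj}_X(c_k-S_k/\Theta_k).$$
These quantities are deterministic. Strong convexity and nonexpansiveness of the projection give
$$\sum_{t\in I_k}\big(F_t(c_k)-F_t(u)\big)\le\frac{\Theta_{k-2}}2\|c_k-u\|^2-\frac{\Theta_k}2\|c_{k+2}-u\|^2+\frac{\|S_k\|^2}{2\Theta_k}.$$
The lengths $n_k$ are nondecreasing, so $\Theta_k\ge pt_k/2$. With $\gamma_k:=1/(pt_k)$, summation yields
$$\sum_k\sum_{t\in I_k}\big(F_t(c_k)-F_t(u)\big)\le C+\sum_k\gamma_k\|S_k\|^2.\tag{9}$$

*Decisions.* The point $c_k$ depends only on the costs up to epoch $k-2$. By Lemma V.1(ii), agent $j$ has these costs at round $t_k$, except on an event of probability at most $Nt_k^{-4}$. This event is independent of the links in $I_k$. If it occurs, the agent plays $0$ throughout the epoch. Otherwise it plays $c_k+\varepsilon_t$, where $\varepsilon_t$ is given by Lemma V.5 for $g_t^i=\nabla f_t^i(c_k)$ and $\gamma=\gamma_k$.

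By smoothness and (8), the expected excess of $\sum_{t\in I_k}F_t(x_t^j)$ over $\sum_{t\in I_k}F_t(c_k)$ is at most
$$2\lambda_kn_kH^2-\gamma_k\|S_k\|^2+Nt_k^{-4}\big(\gamma_k\|S_k\|^2+n_kHr\big).$$
The last term is $O(t_k^{-3})$. Combining this with (9) gives
$$\mathbb E\,\mathcal R_T^j(u)\le C+2NH^2\sum_k\lambda_kn_k.\tag{10}$$

*Choice of $m$ and $L$.* Write $t=t_k$, $\bar q=q_{2t}$ and $\chi=t\bar q$. Note that $\chi$ is a constant multiple of $t^{1-\alpha}$ and that $n_k=o(t)$. Take $\pi_1$ and $\pi_N$ from Lemma V.1(i), with $\bar q$ in place of $q_t$.

- If $D\ge2$, let $L=\max\{D,\lceil1/\bar q\rceil\}$ and $m=\max\{D,\lceil\chi^{-1/(D-1)}/\bar q\rceil\}$. Then $\Gamma\le Cn_k$ and $M\le C\bar q^{-2}(1+(m\bar q)^{2-D})$. It follows that $m/t\le D/t+\chi^{-D/(D-1)}$ and $M/t^2\le C\chi^{-D/(D-1)}$.
- If $D=1$ and $N\ge3$, let $m=1$ and $L=\lceil C_2\chi^{-1/(N-2)}/\bar q\rceil$, with $C_2\ge1$. Then $\Gamma\le C(n_k+t/C_2)$, with $C$ independent of $C_2$. Once $C_2$ is fixed, $M\le CL/\bar q$, so $M/t^2\le C(t^{\alpha-2}+\chi^{-(2N-3)/(N-2)})$.
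- If $N=2$, let $m=L=1$. Then $\Gamma\le Cn_k$ and $M/t^2\le Ct^{\alpha-2}$.

Choosing first $C_2$ and then $t_1$ large ensures $\chi\ge1$ and $8\beta\gamma_k\Gamma\le1$ in every epoch. In all three cases,
$$\lambda_k\le\frac{8D}{pt_k}+Ct_k^{\alpha-2}+Ct_k^{-(1-\alpha)/(1-\alpha^\star)},$$
where the last term is absent if $N=2$.

Since $n_k/t_k\le2\log(t_{k+1}/t_k)$, the first term contributes at most $(32NDH^2/p)\log T+C$ to (10). The second contributes $O(1)$. The third contributes $O(1)$, $O(\log T)$ or $O(T^\nu)$ according as $\alpha$ is below, equal to or above $\alpha^\star$. □

### D. Bound on agent regret under the two-vector dynamics

*Proof of Theorem IV.2.* It suffices to consider $u\in X$.

*Boundedness and disagreement.* We have $\|y_t^i\|\le(1-\eta_tp)\|z_t^i\|+\eta_tpr$, and $\mathrm I-\mathsf L_t/N$ is doubly stochastic. Hence all $z_t^i$ remain in $X$. Their average obeys $\bar z_{t+1}=\bar z_t-\eta_t\bar g_t$, where $\bar g_t:=\frac1N\sum_i\nabla f_t^i(z_t^i)$ and $\|\bar g_t\|\le H$.

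Let $\delta_t^2:=\mathbb E\sum_i\|z_t^i-\bar z_t\|^2$. Note that $(\mathrm I-\mathsf L_t/N)^2\preceq\mathrm I-\mathsf L_t/N$, and that $\mathbb E\mathsf L_t$ is $q_t$ times the Laplacian of a connected graph. Thus
$$\delta_{t+1}\le(1-cq_t)\delta_t+C/t.$$
Since $t^{\alpha-1}-(t+1)^{\alpha-1}\le t^{\alpha-2}=o(1/t)$, induction from a sufficiently late round gives $\delta_t=O(t^{\alpha-1})$.

*Unbiased decisions.* Let $t>2R$, and let $s$ be the first round of the period preceding that of $t$, so $t-s\le4R-1$. The decisions at round $t$ are obtained by applying $2R$ independent random matrices to $(z_s^i)_i$. These matrices are independent of $z_s$ and have row sums equal to one.

Their means are the matrices obtained by replacing $\mathsf a_{ik,t}/q_t$ with $1$ on the tree. The first $R$ mean matrices compute the subtree averages, and the last $R$ copy the value of the root to every agent. Therefore $\mathbb E[x_t^j\mid z_s]=\bar z_s$.

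Every matrix entry has second moment $O(1/q_t)$, so $\mathbb E\|x_t^j-\bar z_s\|^2\le Cq_t^{-2R}\delta_s^2$. Smoothness now gives
$$\mathbb Ef_t(x_t^j)\le\mathbb Ef_t(\bar z_s)+Ct^{\alpha(2R+2)-2},\tag{11}$$
and the last term is summable by hypothesis.

*Regret of the average.* Smoothness and strong convexity of each $f_t^i$ at $z_t^i$ imply
$$f_t(\bar z_s)-f_t(u)\le N\Big[\langle\bar g_t,\bar z_t-u\rangle-\frac p2\|\bar z_t-u\|^2\Big]+N\langle\bar g_t,\bar z_s-\bar z_t\rangle+\frac\beta2\sum_i\|\bar z_s-z_t^i\|^2.$$
Because $\eta_t^{-1}-p=\eta_{t-1}^{-1}$, the bracketed terms telescope to at most $C+\frac{H^2}2\sum_t\eta_t$. The middle term is at most $NH^2(4R-1)\eta_s$. The last has expectation $O(t^{2\alpha-2})$, which is summable. Adding these bounds to (11) proves the theorem. □

## VI. Lower bounds on agent regret

We draw the costs and the comparator at random. A lower bound on the average regret then holds for some fixed realization. We may reveal to agent $j$ all link states and all random choices of the algorithm, since these are independent of the costs.

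Let $\phi(x)=\frac p2\|x\|^2$ for the smooth class. For the Lipschitz class, use this formula on $X$ and $\phi(x)=pr\|x\|-\frac p2r^2$ outside $X$. With $\delta:=\min\{pr,(H-pr)/2\}$, the costs
$$f_t^i(x)=\phi(x)+\delta v_t^i\langle e_1,x\rangle,\qquad|v_t^i|\le1,\tag{12}$$
are admissible.

**Lemma VI.1. (Logarithmic lower bound):** In both classes, $V_T^j\ge c\log T$.

*Proof.* This is the classical Bayesian argument. Draw $\vartheta$ uniformly from $[-1,1]$. In each round, give all agents a common sign $v_t^i$, drawn independently given $\vartheta$ and with mean $\vartheta$. Compare with $u=-(\delta\vartheta/p)e_1$. Even if all past costs are known, the expected regret in round $t$ is at least
$$\frac{N\delta^2}{2p}\,\mathbb E\operatorname{Var}(\vartheta\mid\text{past signs})=\frac{N\delta^2}{3p(t+1)}.\qquad\square$$

**Proposition VI.2. (Polynomial lower bound):** In both classes, if $\alpha>\alpha^\star$, then $V_T^j\ge cT^\nu$.

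*Proof.* By Lemma VI.1, we may assume that $T$ is large. For an integer $L\le T/4$, place $K=\lfloor T/(2L)\rfloor$ blocks of length $L$ at the end of the horizon. Then $KL\ge T/4$, and $q_t\le2q_T$ in the blocks.

The vector $(v_t^i)_i$ is zero outside the blocks, constant within each block, and independent across blocks. In every construction below, $v_t^j=0$, and within a block $v_t:=\sum_iv_t^i=\epsilon\xi$ for a uniform random sign $\xi$ and some $\epsilon\in(0,1]$. Let $\hat v_t$ be the conditional mean of $v_t$ given all that agent $j$ can know at round $t$.

*Lipschitz class.* Choose $i$ at distance $D$ from $j$, put $v_t^i=\xi$, and set the other coefficients to zero. In every round, add $\delta\operatorname{dist}(\langle e_1,x\rangle,[-\varrho,\varrho])$ to the cost of agent $i$. The costs remain admissible.

The conditional expected network cost of any decision is at least $-\delta\varrho|\hat v_t|$, and Lemma V.1(iii) gives $\mathbb E|\hat v_t|\le C(Lq_T)^D$. Khintchine's inequality gives $\mathbb E|\sum_tv_t|\ge L\sqrt{K/2}\ge\sqrt{LT/8}$. Against $u=-\varrho\operatorname{sign}(\sum_tv_t)e_1$, the expected regret is therefore at least
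$$\delta\varrho\Big(\sqrt{LT/8}-CT(Lq_T)^D\Big)-\frac{NpT\varrho^2}2.$$
For $L=\lfloor c_1T^\nu\rfloor$, we have $T(Lq_T)^D\le c_1^{D-1/2}\sqrt{LT}$. The expression in parentheses thus exceeds $\sqrt{LT}/4$ when $c_1$ is small. Taking $\varrho=\delta\sqrt{L/T}/(4Np)\le r$ gives regret at least $\delta^2L/(32Np)$.

*Smooth class.* With the costs (12), the conditional expected network cost of any decision is at least $-\delta^2\hat v_t^2/(2Np)$. The best fixed decision has total cost $-\delta^2(\sum_tv_t)^2/(2NpT)$. Hence
$$V_T^j\ge\frac{\delta^2}{2Np}\Big(\frac{\epsilon^2L}4-T\max_t\mathbb E\hat v_t^2\Big).\tag{13}$$

If $D\ge2$, again use a single agent at distance $D$, with $\epsilon=1$ and $L=\lfloor c_1T^\nu\rfloor$. Then $T\,\mathbb E\hat v_t^2\le CT(Lq_T)^D\le Cc_1^{D-1}L$. For small $c_1$, (13) gives the claim.

If $D=1$, then $N\ge3$ because $\alpha^\star<\alpha<1$. Here we hide the sign among all the other agents. Label them $1,\dots,N-1$. In each block, draw independent variables $U_1,\dots,U_{N-2}$ with density $\cos^2(\pi y/2)$ on $[-1,1]$. For $\epsilon\le1/N$, set
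$$v^i=U_i/N\quad(i\le N-2),\qquad v^{N-1}=\epsilon\xi-\sum_{i\le N-2}U_i/N.$$
Condition on the links. There are three possibilities at round $t$.

- Nothing from the current block has arrived. Then $\hat v_t=0$.
- All $N-1$ coefficients have arrived. By Lemma V.1(iii), this has probability at most $C(Lq_T)^{N-1}$.
- Some coefficients have arrived, but not all. This has probability at most $CLq_T$. Agent $j$ then learns no more about $\xi$ than is contained in a single variable $U_i-N\epsilon\xi$. By Lemma A.1, the conditional second moment of $\hat v_t$ is at most $\pi^2N^2\epsilon^4$.

With $\chi:=Tq_T$, it follows that
$$T\,\mathbb E\hat v_t^2\le C\epsilon^2L\big(\epsilon^2\chi+\chi(Lq_T)^{N-2}\big).$$
Choose $\epsilon^2=c_1/\chi$ and $L=\lfloor c_1\chi^{-1/(N-2)}/q_T\rfloor$. These choices are admissible for large $T$, since $1/(N-1)<\alpha<1$. For small $c_1$, (13) gives
$$V_T^j\ge c\,\epsilon^2L\ge c\,T\chi^{-(2N-3)/(N-2)}\ge c\,T^\nu.\qquad\square$$

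This completes the proof of Theorem IV.1.

**Remark VI.3. (Costs that react to the links):** Suppose the costs may depend on past link states. During the last $\lfloor T/2\rfloor$ rounds, use (12) with a single random sign held by an agent other than $j$, and redraw it after every round in which an edge at $j$ is active. Then $\hat v_t=0$ in every round. The expected number of draws is $O(T^{1-\alpha})$, so the Cauchy–Schwarz and Jensen inequalities give $\mathbb E(\sum_tv_t)^2\ge cT^{1+\alpha}$. In both classes, the expected regret is then at least $cT^\alpha$. For $\alpha>0$, Theorem IV.1 therefore does not extend to such costs.

## VII. Conclusions

For strongly convex costs fixed in advance and independent links of known probability $qt^{-\alpha}$, we have found the exponent at which logarithmic expected regret is lost and the polynomial rate beyond it. Below the threshold, link failures affect only the additive constant in our bound. For smooth costs and $\alpha<1/(2R+2)$, two vectors per message suffice for this. Open questions include removing the logarithmic gap for Lipschitz costs, reaching the full thresholds with short messages, handling unknown link statistics, and obtaining bounds that hold with high probability.

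## Appendix

**Lemma A.1. (A bounded mask):** Let $U$ have density $\varphi(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and let $\xi$ be an independent uniform sign. Then, for every $a>0$,
$$\mathbb E\big(\mathbb E[\xi\mid U-a\xi]\big)^2\le\pi^2a^2.$$

*Proof.* Extend $\varphi$ by zero and put $\varphi_\pm(y):=\varphi(y\pm a)$. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$. The left side equals
$$\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le4a^2\int\big((\sqrt\varphi)'\big)^2=\pi^2a^2.\qquad\square$$

*Proof of Lemma V.1.* For (i) and (ii), take a shortest-path tree rooted at $j$, and choose $D$ consecutive windows of $\lfloor h/D\rfloor$ rounds inside $[s,t-1]$. Assign window $D-k+1$ to each edge that joins a vertex of depth $k$ to its parent.

Each tree edge is active at least once in its window with probability at least
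$$1-e^{-q_t\lfloor h/D\rfloor}\ge\frac{\min\{1,hq_t\}}{4D},$$
independently of the other edges. If this happens for every edge on the tree path from $i$ to $j$, then $A^i_{s,t}$ occurs. That path has at most $D$ edges and the whole tree has $N-1$, which proves (i). A union bound over the tree edges proves (ii).

For (iii), each edge is active at some time in $[s,t-1]$ with probability at most $\min\{1,hq_s\}$. The event $A_{s,t}$ requires this of all $N-1$ edges of some spanning tree. For $i$ at distance $D$, the event $A^i_{s,t}$ requires it of all edges of some simple path of length at least $D$. A union bound over the finitely many trees and paths completes the proof. □
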